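\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{How many keep up with the Joneses?\\ The reach of a windfall under status substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Ghiglino and Langtry's model of status substitution, a rise in some agents' incomes pulls the rest of their identity group two ways. Conformity raises status consumption, and higher group status lowers it. We ask how many agents move each way, in networks where the total comparison weight that each agent gives, and receives, is at most $\alpha<1$. If a share $p$ of the group gets richer and each agent is watched by a bounded number of others, all but a share $O(p^\sigma)$ consume less. We find the best exponent $\sigma$ for directed and for undirected networks. If only the average degree is bounded, and winners are drawn by a lottery with comparable prizes, the worst-case expected share who do not consume less has exact order $\exp\big(-2\sqrt{\log(1/\alpha)\log(1/p)}\big)$. Finally, suppose the elasticity with which group status crowds out own consumption is fixed strictly between $\alpha^{t+1}$ and $\alpha^t$, for an integer $t\ge1$. Then making every income spillover non-negative in a large group of $n$ agents takes at least order $n^{1+1/t}$ links, and this order suffices for infinitely many $n$.

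\medskip
\noindent\textbf{JEL:} D63, D85, D91\\
\textbf{Keywords:} social identity, conspicuous consumption, networks, spillovers, centrality
\end{abstract}

\newpage

When a household wins a lottery, its next-door neighbours spend more on cars \citep{kuhn}. Yet people spend less on visible goods when others of their race in their state are richer \citep{charles}. \citet{GL} reconcile these findings. In their model, agents conform to their neighbours, and the status of their identity group is a substitute for their own consumption of a status good. So a windfall raises reference points, which pushes consumption up. It also raises group status, which pushes consumption down.

Ghiglino and Langtry sign the net effect when society is split into many disconnected communities. There, the first force cannot leave the community that received the windfall. In a connected network both forces reach everyone. This leaves a basic question: if a share $p$ of a group gets richer, what share of the group keeps up?

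This paper answers that question. Call an agent a \emph{follower} if her consumption does not fall. We find the largest possible share of followers, up to a constant factor, over networks and incomes. Our maintained restriction is that the total weight an agent places on others, and the total weight others place on her, are both at most some $\alpha<1$. There are three main results.

First, suppose nobody is watched by more than $d$ others. Then the share of followers is at most of order $p^\sigma$, whoever the winners are and however much they gain. The exponent $\sigma\in(0,1)$ is an explicit function of $\alpha$ and $d$, and it cannot be improved. It is strictly larger when comparisons are reciprocal.

Second, suppose we know only the average degree, so that there may be hubs. If the winners are drawn by a lottery with comparable prizes, followers still become a vanishing minority as $p$ falls. But the power law is lost. For a fixed average degree, the worst case has order
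\[
\exp\Big(-2\sqrt{\log(1/\alpha)\,\log(1/p)}\Big).
\]
Our bounds remain sharp when the average degree grows as $p$ falls. They show that followers are guaranteed to vanish precisely when the average degree grows more slowly than every power of $1/p$.

Third, we ask when conformity can win everywhere, so that every member responds non-negatively to every member's income. The answer turns on an elasticity that measures how strongly group status crowds out own consumption. If it is fixed above $\alpha$, no large network will do. If it is fixed strictly between $\alpha^{t+1}$ and $\alpha^t$, with $t\ge1$, the number of links needed has order $n^{1+1/t}$, which we attain for infinitely many group sizes $n$. So the required density jumps each time the elasticity crosses a power of $\alpha$.

In all of these settings the group's \emph{average} consumption rises. So in a sparse network, a lottery with few winners moves the average member and the typical member in opposite directions.

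Section~\ref{sec:lit} discusses related work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} identifies the followers and gives the power law. Section~\ref{sec:hubs} allows for hubs, and Section~\ref{sec:all} asks when everyone follows. Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the proofs.

\section{Literature}\label{sec:lit}

The closest paper is \citet{GL}. The model and the equilibrium formula are theirs. Their Proposition~2 splits an income spillover into an own centrality effect and an average centrality effect, and they note the difficulty of saying which networks make each one dominate. Their Proposition~3 settles the case of many disconnected communities. We do not need the network to be disconnected, and we count the agents for whom each effect dominates.

Their paper builds on network models of social comparison and conformity, including \citet{GG} and \citet{UZ}. Games that combine local complementarity with global substitution go back at least to \citet{BCZ}, and \citet{BK} study how a shock to one agent affects the action of another. We are not aware of earlier sharp bounds on how many agents respond with each sign.

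On the technical side, our question concerns how evenly the columns of $(I-G)^{-1}$ can be spread. That such inverses decay with distance is classical \citep{DMS}. For the closely related personalised PageRank vector, \citet{ACL} give sparse approximations with a degree-weighted error. \citet{GKN} give them in the $1$-norm for skewed degree sequences, with bounds that grow with the maximum degree, and show that they do not exist for star networks. \citet{AKL} study when the vector concentrates around its mean in random graphs. Our Propositions~\ref{prop:avg} and~\ref{prop:all} allow any degree sequence. Given our bound on weights, they use only the number of links, and they come with matching examples.

One ingredient has a direct precedent. Lemma~\ref{lem:tail}, which we use for the undirected case of Proposition~\ref{prop:max}, is a variant of the theorem of \citet{virag} on how fast a reversible random walk can travel. The function $\chi$ in its proof, and the use of log-concavity, are taken from that paper. We give a short proof of the form we need.

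\section{Model}\label{sec:model}

\paragraph{Agents and endowments.} There are two finite identity groups, $A$ and $B$. Agent $j$ has identity $\theta_j$ and income $w_j\ge1$. She places weight $G_{jk}\ge0$ on agent $k$, with $G_{jj}=0$. Only comparisons within a group matter, so we set $G_{jk}=0$ when $\theta_j\ne\theta_k$. If $G_{jk}>0$, the ordered pair $(j,k)$ is a \emph{link}, $k$ is a \emph{neighbour} of $j$, and $j$ \emph{watches} $k$. The network is \emph{undirected} if $G$ is symmetric.

\paragraph{Preferences.} Agents simultaneously choose status consumption $x_j\ge0$, and
\[
u_j=S(x_j,Y_{\theta_j})-\frac{\beta}{2}\Big(x_j-\sum_kG_{jk}x_k\Big)^2-\frac{x_j^2}{2w_j},\qquad\beta>0.
\]
Group status $Y_\theta$ is average consumption in group $\theta$ divided by average consumption in the other group. Each agent takes it as given. The function $S$ is linear in own consumption, with slope $f(Y)=S'_x(Y)$. Status substitution means that $f$ is decreasing.

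\paragraph{Windfalls.} Group $A$ has $n$ members. A \emph{windfall} raises income from $w_k$ to $w'_k>w_k$ for each $k$ in a non-empty set $W\subseteq A$ of \emph{winners}. All other incomes stay the same. Let $p=|W|/n$. The windfall is \emph{$Q$-even} if the reductions in cost, $1/w_k-1/w'_k$, of any two winners differ by a factor of at most $Q$.

\begin{defn}[Reach]
A member of $A$ is a \emph{follower} if her equilibrium consumption does not fall after the windfall. The \emph{reach} of the windfall, $\varphi$, is the share of $A$ who are followers.
\end{defn}

\subsection{Machinery \& Assumptions}

Fix $\alpha\in(0,1)$, and let $\mu=\beta/(1+\beta)$ and $\Lambda=1/(\mu(1-\alpha))$. We maintain the following throughout.

\begin{ass}\label{ass}
(i) Every row sum and every column sum of $G$ is at most $\alpha$. (ii) On $[1/\Lambda,\Lambda]$, the function $f$ is positive and continuously differentiable, with $f'<0$.
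\end{ass}

Let $h_j=\beta w_j/(1+\beta w_j)\in[\mu,1)$, and define
\[
H=\diag(h)\,G,\qquad M=(I-H)^{-1}\diag(h),\qquad L=(I-G)^{-1}.
\]
Ghiglino and Langtry's modified Bonacich centrality is $C=M\one/\beta$. Its average in group $\theta$ is $\mathcal C_\theta$. Expanding the inverses as power series gives, entry by entry,
\begin{equation}\label{eq:sandwich}
\mu I+\mu^2G\le M\le L.
\end{equation}
So every row sum and column sum of $M$ lies in $[\mu,1/(1-\alpha)]$. In particular, any two centralities are within a factor $\Lambda$ of each other.

The first-order conditions give $x_j=f(Y_{\theta_j})C_j$. Averaging within groups, and writing $Y=Y_A$, gives the characterisation in \citet[Proposition 1]{GL}:
\begin{equation}\label{eq:eqm}
x_j=f(Y)\,C_j\quad(j\in A),\qquad F(Y):=\frac{Yf(1/Y)}{f(Y)}=\frac{\mathcal C_A}{\mathcal C_B}.
\end{equation}
Here $F'>0$, $F(1/\Lambda)\le1/\Lambda$ and $F(\Lambda)\ge\Lambda$. So exactly one equilibrium has status in $[1/\Lambda,\Lambda]$, and this is the one we study. With $\varepsilon(Y)=-Yf'(Y)/f(Y)$, its \emph{crowding-out elasticity} is
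\[
\kappa^*=\frac{\varepsilon(Y)}{1+\varepsilon(Y)+\varepsilon(1/Y)}\in(0,1).
\]
If $f(Y)=Y^{-\nu}$, then $\kappa^*=\nu/(1+2\nu)$ whatever the network and incomes. From now on, networks, matrices and vectors refer to group $A$ alone.

\subsection{Discussion}

\paragraph{Bounded attention.} The bound on row sums makes the reference point a discounted average of neighbours' consumption. The bound on column sums says that an agent who is watched by many is watched only lightly by most of them. In an undirected network the two bounds coincide. They are stronger than the eigenvalue condition in \citet{GL}. Remark~\ref{rem:needed} shows that the eigenvalue condition is not enough for our purpose.

\paragraph{Worst cases.} Our upper bounds hold at all incomes. The examples that match them give every member of $A$ the same, sufficiently high, income. This is because an agent passes on a fraction $h_j$ of any rise in her reference point, and $h_j$ increases with income.

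\section{Results}\label{sec:results}

We begin by identifying the followers. Let $\Delta_j$ be the rise in $C_j$ caused by the windfall, and let $\bar\Delta>0$ be its average over $A$.

\begin{prop}\label{prop:sign}
There is $\underline\kappa>0$, depending only on $\alpha,\beta,f$, such that the following hold for every windfall.
\begin{itemize}
\item[(i)] There is $\kappa\in[\underline\kappa,1)$ such that, for all $j\in A$, the change in $x_j$ has the sign of
\[
\frac{\Delta_j}{C_j}-\kappa\,\frac{\bar\Delta}{\mathcal C_A}.
\]
As the income gains shrink to zero, $\kappa\to\kappa^*$.
\item[(ii)] Every follower is a winner, or has a walk to a winner that consists of followers.
\item[(iii)] Average consumption in $A$ strictly rises.
\end{itemize}
\end{prop}

So an agent follows when her centrality grows at least $\kappa$ times as fast as her group's. This is a low hurdle when $p$ is small, because the group's centrality then barely moves. The followers can therefore extend many steps beyond the winners. Our first main result says how many of them there can be.

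For an integer $d\ge3$, define
\begin{equation}\label{eq:gz}
(g,z)=\begin{cases}
\big(d,\ \alpha/d\big)&\text{for directed networks},\\[4pt]
\Big(d-1,\ \dfrac{d-\sqrt{d^2-4\alpha^2(d-1)}}{2\alpha(d-1)}\Big)&\text{for undirected networks},
\end{cases}
\qquad\sigma=1-\frac{\log g}{\log(1/z)}.
\end{equation}

\begin{prop}[Power law]\label{prop:max}
Consider either all networks, or all undirected networks, in which nobody is watched by more than $d$ others. There are $K,p_0>0$, depending only on $\alpha,\beta,f,d$, such that:
\begin{itemize}
\item[(i)] For every such network, all incomes and every windfall, $\varphi\le Kp^\sigma$.
\item[(ii)] For every group size and number of winners with $p\le p_0$, there is a strongly connected network of this kind, a common income and a $1$-even windfall with $\varphi\ge p^\sigma/K$.
\end{itemize}
\end{prop}

In particular, the largest number of followers that a single winner can have is of order $n^{1-\sigma}$. It grows without bound, but it is a vanishing share of the group.

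The exponent comes from a race between two rates. In a tree, each step away from a winner multiplies the number of agents by $g$ and the size of the ripple by $z$. Agents follow until the ripple has shrunk to order $p$. The proposition shows that no use of cycles, unequal weights or unequal incomes beats the tree by more than a constant factor.

Reciprocity reduces reach. With $\alpha=1/2$ and $d=3$, the exponent is about $0.39$ for directed networks and $0.60$ for undirected ones. When links are reciprocal, part of the attention that each agent receives comes from the person she is copying. That part sends the ripple back towards its source.

\section{The effects of hubs}\label{sec:hubs}

Social networks often contain a few agents with very many links. So we now assume only that the \emph{average degree} is at most $d$, meaning that there are at most $dn$ links. Here $d\ge3$ is any real number.

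We study windfalls that are not aimed at the hubs. In a \emph{$Q$-even lottery}, each $k\in A$ has a prize income $w'_k>w_k$ fixed in advance, and the numbers $1/w_k-1/w'_k$ are all within a factor $Q$ of each other. The winners are a uniformly random set of $pn$ members. Write $a=\log(1/\alpha)$ and $\ell=\log(1/p)$, and define
\[
\Psi(p,d)=\begin{cases}
d\,\exp(-2\sqrt{a\ell})&\text{if }\log d\le\sqrt{a\ell},\\[2pt]
p^{\,a/\log d}&\text{if }\log d\ge\sqrt{a\ell}.
\end{cases}
\]

\begin{prop}[Hubs]\label{prop:avg}
There are $K,p_0>0$, depending only on $\alpha,\beta,f,Q$, such that for all $d\ge3$:
\begin{itemize}
\item[(i)] For every network with average degree at most $d$, all incomes and every $Q$-even lottery, $\E\varphi\le K\,\Psi(p,d)$.
\item[(ii)] For every rational $p\le p_0$ and all sufficiently large $n$ with $pn$ an integer, there is a connected undirected network with average degree at most $d$, a common income and a $1$-even lottery with $\E\varphi\ge\Psi(p,d)/K$.
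\end{itemize}
\end{prop}

For fixed $d$, the function $\Psi$ tends to zero more slowly than any power of $p$. So moving links around, without adding any, can change the order of magnitude of a lottery's reach.

The worst case gathers the links into an elite. If each member of the elite has $D$ neighbours, the elite can make up a share of order $d/D$ of the group. Its members are about $\ell/\log D$ steps from a winner, and a factor $\alpha$ of the ripple is lost at each step. This suggests a reach of $(d/D)\,\alpha^{\ell/\log D}$, and $\Psi$ is the maximum of this expression over $D\ge d$. The work in part (i) is to show that a hierarchy with many tiers gains only a constant factor over a single elite.

\paragraph{The stylised facts.} We can now recover both findings from the introduction without disconnected communities.

\begin{rem}\label{rem:facts}
Fix $\alpha,\beta,f,Q$, and take a sequence of economies with $p\to0$. Suppose either that the windfalls are $Q$-even and each agent is watched by a bounded number of others, or that they are $Q$-even lotteries and the bound $d$ on average degree satisfies $\log d/\log(1/p)\to0$. Then the (expected) share of $A$ who consume strictly less tends to one. Meanwhile, anyone who places total weight at least $Q\Lambda^3p/\mu^2$ on winners consumes strictly more.
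\end{rem}

The condition on average degree cannot be relaxed. If $d\ge p^{-\delta}$ for a fixed $\delta>0$, then $\Psi\ge\alpha^{1/\delta}$. So by Proposition~\ref{prop:avg}(ii), some networks keep a non-vanishing share of followers.

\paragraph{The role of the assumptions.} Neither the bound on column sums nor the randomness of the winners can simply be dropped.

\begin{rem}\label{rem:needed}
Give all members of $A$ the same income, so that $h_j=h$, and let $\rho=h\alpha$. In each case below, every member follows a sufficiently small windfall, however small $p$ is.
\begin{itemize}
\item[(i)] The network is a complete $d$-ary tree, each agent places weight $\alpha$ on her parent, and the root wins. Also $\rho d>1$ and $\kappa^*<(1-\rho)\big(1-\frac1{\rho d}\big)$.
\item[(ii)] The network consists of undirected stars with $s$ leaves and weights $\alpha/s$, and the centres win equal amounts. Also $\kappa^*<\rho/(1+\rho)$.
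\end{itemize}
\end{rem}

The first network violates only the bound on column sums, and all its eigenvalues are zero. The second satisfies Assumption~\ref{ass} and has average degree below two.

\section{When everyone keeps up}\label{sec:all}

Without status substitution, this would be a game of strategic complements, and every agent's consumption would be non-decreasing in every income. Say that \emph{everyone keeps up} if $\partial x_j/\partial w_k\ge0$ for all $j,k\in A$. In that case, the signs of spillovers within the group do not reveal that status substitution is present. We now ask how dense the network must be for this to happen.

\begin{prop}[Links needed]\label{prop:all}
Fix $\kappa_0$ and an integer $t\ge0$ with $\alpha^{t+1}<\kappa_0<\alpha^t$. There is $K>0$, depending only on $\alpha,\beta,\kappa_0$, such that:
\begin{itemize}
\item[(i)] If $\kappa^*\ge\kappa_0$, $n\ge K$ and everyone keeps up, then $t\ge1$ and the network has at least $n^{1+1/t}/K$ links.
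\item[(ii)] If $t\ge1$, then for infinitely many $n$ there is an undirected network with at most $Kn^{1+1/t}$ links, and a common income, such that everyone keeps up whenever $\kappa^*\le\kappa_0$.
\end{itemize}
\end{prop}

For example, let $\alpha=1/2$ and $f(Y)=Y^{-\nu}$. The number of links needed has order $n^2$ when $\nu=1$, order $n^{3/2}$ when $\nu=1/3$, and order $n^{4/3}$ when $\nu=1/8$.

The intuition is an accounting one. Walks of more than $t$ steps carry at most a share $\alpha^{t+1}$ of all influence. This is too little to offset crowding out for everyone, however evenly it is spread. So a fixed share of pairs must be joined by shorter walks. Routing these walks through a few hubs does not help, because a hub can pass on only a bounded amount of influence. The only remaining option is to have many links.

\section{Conclusion}\label{sec:conc}

Under status substitution, a windfall always raises a group's average status consumption. But when attention is bounded and the network is sparse, a lottery with few winners and comparable prizes leads almost every member to consume less. We have found the worst-case size of the minority who do not, and shown how it depends on reciprocity and on hubs.

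Our results concern the signs of responses. The cuts made by the majority can each be small, while the increases made by close neighbours are large. So an estimate of the mean spillover can have the opposite sign to the spillover that most people experience. This suggests looking for status substitution in the quantiles of the response as well as in its mean.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\paragraph{Proposition \ref{prop:sign}.} Let $C'$ denote centrality after the windfall. We have $M^{-1}=I+\diag(1/(\beta w))-G$ and $M^{-1}C=\one/\beta$. Subtracting this equation from its counterpart after the windfall gives
\begin{equation}\label{eq:delta}
\Delta=Mr,\qquad r_k=\frac1\beta\Big(\frac1{w_k}-\frac1{w'_k}\Big)C'_k .
\end{equation}
So $r_k>0$ for winners, and $r_k=0$ for everyone else.

For $s\in[1/\Lambda,\Lambda]$, let $\Phi(s)=f(F^{-1}(s))$. The elasticity of $F$ is $1+\varepsilon(Y)+\varepsilon(1/Y)$. So $-s\Phi'(s)/\Phi(s)$ equals the crowding-out elasticity at $Y=F^{-1}(s)$, which lies in $(0,1)$. Hence $\Phi$ is strictly decreasing and $s\Phi(s)$ is strictly increasing.

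\textbf{Part (i).} Let $s_0<s_1$ be the values of $\mathcal C_A/\mathcal C_B$ before and after the windfall, and put
\[
\kappa=\frac{\Phi(s_0)/\Phi(s_1)-1}{s_1/s_0-1}=\frac{s_0}{\Phi(s_1)}\cdot\frac{\Phi(s_0)-\Phi(s_1)}{s_1-s_0}.
\]
The first expression is below one because $s\Phi(s)$ is strictly increasing. The second is at least $\underline\kappa:=\min|\Phi'|/(\Lambda\max\Phi)>0$, and it tends to $\kappa^*$ as $s_1\to s_0$. By \eqref{eq:eqm}, the change in $x_j$ is
\[
\Phi(s_1)(C_j+\Delta_j)-\Phi(s_0)C_j=\Phi(s_1)\,C_j\Big(\frac{\Delta_j}{C_j}-\kappa\frac{\bar\Delta}{\mathcal C_A}\Big).
\]

\textbf{Part (ii).} Let $j$ be a follower who is not a winner. Then $\Delta_j=h_j\sum_kG_{jk}\Delta_k>0$, while $C_j>h_j\sum_kG_{jk}C_k$. So some neighbour $k$ has $\Delta_k/C_k>\Delta_j/C_j$, and she is also a follower. Repeat the step. The ratio rises strictly each time, so the walk must end at a winner.

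\textbf{Part (iii).} Average consumption in $A$ equals $\mathcal C_B\,s\Phi(s)$, and $s$ rises. \hfill\qed

\medskip
The next lemma turns the sign rule into conditions on the network. We write $\one_W$ for the indicator vector of $W$.

\begin{lem}\label{lem:test}
\begin{itemize}
\item[(a)] Every follower $j$ has $\Delta_j\ge(\underline\kappa/\Lambda)\bar\Delta$.
\item[(b)] After a $Q$-even windfall, every follower $j$ has $[L\one_W]_j\ge cp$, where $c=\underline\kappa\mu/(Q\Lambda^2)$.
\item[(c)] After a $Q$-even windfall, every $j$ with $[M\one_W]_j\ge Q\Lambda^3p$ consumes strictly more.
\item[(d)] Fix $G$. Suppose all members have the same, sufficiently high, income and winners' incomes double. Then for every $W$, every $j$ with $[L\one_W]_j>\Lambda^3p$ consumes strictly more.
\end{itemize}
\end{lem}

\paragraph{Proof.} We have $1/\Lambda\le C_j/\mathcal C_A\le\Lambda$. So Proposition~\ref{prop:sign}(i) gives (a), and also shows that $\Delta_j\ge\Lambda\bar\Delta$ implies a strict increase. Let $r_-$ and $r_+$ be the smallest and largest $r_k$ among winners. For a $Q$-even windfall, $r_+\le Q\Lambda r_-$. By \eqref{eq:sandwich}, \eqref{eq:delta} and the bounds on the column sums of $M$,
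\[
\mu p\,r_-\le\bar\Delta\le\Lambda p\,r_+,\qquad r_-[M\one_W]_j\le\Delta_j\le r_+[L\one_W]_j .
\]
These give (b) and (c). In (d), the windfall is $1$-even and $M\to L$ as the common income grows. There are finitely many pairs $(j,W)$, so (d) follows from (c). \hfill\qed

\medskip
Take $g,z$ from \eqref{eq:gz} and put $\eta=gz$, so that $\eta=z^\sigma$. In the directed case $\eta=\alpha$. In the undirected case, $z$ is the smaller root of $\alpha g\zeta^2-d\zeta+\alpha$, and the other root is $1/\eta$. This quadratic is positive at $0$ and negative at $\alpha/g$, so $0<\eta<\alpha$. Let $\dist(j,k)$ be the length of the shortest walk from $j$ to $k$.

\begin{lem}\label{lem:tail}
In either case of Proposition~\ref{prop:max}, there is $K_1=K_1(\alpha,d)$ such that for every $k$ and every integer $R\ge0$,
\[
\sum_{j:\ \dist(j,k)>R}L_{jk}\le K_1\eta^R .
\]
\end{lem}

\paragraph{Proof.} Only walks of more than $R$ steps contribute, so the sum is at most $\sum_{s>R}\alpha^s$. This settles the directed case. Now let $G$ be symmetric, and restrict attention to the component containing $k$. Write $v_j=L_{jk}>0$, $|j|=\dist(j,k)$ and $\alpha_j=\sum_iG_{ji}$.

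\textbf{Step 1: a scalar inequality.} For $\zeta\in(0,1]$, let $\chi(\zeta)=(\alpha-\zeta)/(1-\alpha\zeta)$. This function is decreasing and below one, and the equation for $z$ says that $\chi(z)=\eta$. On $(0,\alpha)$,
\[
(\log\chi)''=\frac{\alpha^2}{(1-\alpha\zeta)^2}-\frac1{(\alpha-\zeta)^2}<0 .
\]
Put $b=-z\chi'(z)/\chi(z)>0$ and $\lambda=1/(z^b\eta)>1$. Then $b\log\zeta+\log\chi(\zeta)$ is concave on $(0,\alpha)$ and stationary at $z$. Since $\chi\le0$ on $[\alpha,1]$, we get
\begin{equation}\label{eq:scalar}
\lambda\zeta^b\chi(\zeta)\le1\qquad\text{for all }\zeta\in(0,1].
\end{equation}

\textbf{Step 2: a test vector.} Let $y_j=\min\{1,\eta^R\lambda^{|j|}v_j^b\}$. Multiply $(I-G)v=\one_{\{k\}}$ by $y^\top$ and collect terms by unordered linked pairs:
\begin{equation}\label{eq:green}
y_k=\sum_j\Big(1-\frac{\alpha_j}\alpha\Big)y_jv_j+\sum_{\{i,j\}}G_{ij}T_{ij},\qquad
T_{ij}=y_i\Big(\frac{v_i}\alpha-v_j\Big)+y_j\Big(\frac{v_j}\alpha-v_i\Big).
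\end{equation}
Each $T_{ij}$ is non-negative. To see this, label the pair so that $\zeta=v_j/v_i\le1$. Then
\[
T_{ij}=\frac{v_i}\alpha\,(1-\alpha\zeta)\big(y_i-\chi(\zeta)y_j\big).
\]
This is non-negative if $\chi(\zeta)\le0$. Otherwise, $|j|\le|i|+1$ and \eqref{eq:scalar} give $\chi(\zeta)y_j\le\eta^R\lambda^{|i|}v_i^b$. Also $\chi(\zeta)y_j\le1$. So $\chi(\zeta)y_j\le y_i$.

\textbf{Step 3: large entries.} Let $V=\{j:\eta^R\lambda^{|j|-1}v_j^b\ge1\}$, and note that $y_j=1$ on $V$. We claim that every linked pair satisfies
\[
T_{ij}\ge\Big(\frac1\alpha-1\Big)\big(v_i\one\{i\in V\}+v_j\one\{j\in V\}\big).
\]
If neither agent is in $V$, this is Step 2. If $y_i=y_j=1$, then $T_{ij}=(1/\alpha-1)(v_i+v_j)$. Up to relabelling, the remaining case has $j\in V$ and $y_i<1$. Then $i\notin V$, and $|i|\ge|j|-1$ forces $v_i<v_j$. The expression for $T_{ij}$ is affine in $y_i$, and it is at least $(1/\alpha-1)v_j$ both at $y_i=0$ and at $y_i=1$. This proves the claim.

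Substituting into \eqref{eq:green} gives $y_k\ge\sum_{j\in V}(1-\alpha_j)v_j$. Also $y_k\le\eta^Rv_k^b\le\eta^R(1-\alpha)^{-b}$. Therefore $\sum_{j\in V}v_j\le(1-\alpha)^{-1-b}\eta^R$.

\textbf{Step 4: small entries.} Suppose $j\notin V$ and $|j|=s+1$ with $s\ge R$. Then $v_j^b<\eta^{-R}\lambda^{-s}=\eta^{s-R}z^{bs}$, so $v_j<z^s$. At most $dg^s$ agents are at distance $s+1$ from $k$. So these entries sum to at most $d\sum_{s\ge R}\eta^s=d\eta^R/(1-\eta)$. \hfill\qed

\paragraph{Proposition \ref{prop:max}.} \textbf{Part (i).} Choose $R\ge0$ with $z^{R+1}<p\le z^R$. Let $U$ be the set of agents within distance $R$ of some winner. Since $1+d(1+g+\dots+g^{R-1})\le3g^R$, we have $|U|/n\le3pg^R\le3\eta^R$. By \eqref{eq:sandwich}, \eqref{eq:delta} and Lemma~\ref{lem:tail},
\[
\sum_{j\notin U}\Delta_j\le K_1\eta^R\sum_kr_k\le K_1\eta^R\,n\bar\Delta/\mu .
\]
By Lemma~\ref{lem:test}(a), at most $nK_1\Lambda\eta^R/(\mu\underline\kappa)$ followers lie outside $U$. The result follows because $\eta^R=z^{\sigma R}\le(p/z)^\sigma$.

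\textbf{Part (ii).} Let $K_0=3\Lambda^3/(1-z\eta)$ and $p_0=z/K_0$. For $p\le p_0$, let $R\ge1$ be the largest integer with $z^R\ge K_0p$. Take a tree of depth $R$ whose root has $d$ children and whose other internal vertices have $g$ children. Its size is at least $g^R$ and at most $3g^R\le3z^{-R}\le1/p$. So $pn$ disjoint copies fit in $A$. Their roots are the winners.

Let each child watch her parent. Join all leaves and all unused agents in one cycle. In the undirected case, make every link reciprocal. In the directed case, orient the cycle and let each root watch one of her own leaves. Give every link weight $\alpha/d$. The network is strongly connected, it satisfies Assumption~\ref{ass}(i), and nobody is watched by more than $d$ others.

Let $j$ have depth $s$ in the tree with root $k$. In the directed case, $L_{jk}\ge z^s$. In the undirected case, put $v_s=z^s-(z\eta)^{R+1}\eta^{-s}$. Since $z$ and $1/\eta$ are the two roots of the quadratic, $v_s=(\alpha/d)(v_{s-1}+gv_{s+1})$. Also $v_{R+1}=0$, and $(1-z\eta)z^s\le v_s\le1$ for $0\le s\le R$. Assign $v_s$ to the agents at depth $s$ in this tree, and zero to all others. The resulting vector satisfies $(I-G)v\le\one_{\{k\}}$. Multiplying by $L\ge0$ gives $L_{jk}\ge v_s$.

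So in both cases $[L\one_W]_j\ge(1-z\eta)z^R>\Lambda^3p$ for every $j$ in a tree. With incomes as in Lemma~\ref{lem:test}(d), all these agents follow. Finally, $p>z^{R+1}/K_0$ and $z^R\ge p$ give
\[
\varphi\ge pg^R\ge(z/K_0)\,\eta^R\ge(z/K_0)\,p^\sigma. \tag*{\qed}
\]

\paragraph{Proposition \ref{prop:avg}.} For $\ell\ge0$, define
\begin{equation}\label{eq:psi}
\psi(\ell)=\min_{v\ge\log d}\Big(v-\log d+\frac{a\ell}v\Big).
\end{equation}
The minimum is at $v_*=\max\{\log d,\sqrt{a\ell}\}$, and $\Psi(p,d)=e^{-\psi(\ell)}$. The function $\psi$ is concave, as a minimum of affine functions, and $\psi(0)=0$. Taking $v=\log d+\sqrt{a\ell}$ shows that $\psi(\ell)\le2\sqrt{a\ell}$.

\textbf{Part (i).} If $\ell<4a$, then $\Psi\ge\alpha^4$ and the bound is trivial. So let $\ell\ge4a$. Then $\psi(\ell)\le\ell$, so $N:=\Psi/p\ge1$. Since $\log N=\ell-\psi(\ell)$, concavity gives
\begin{equation}\label{eq:shift}
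\psi(\log N)\ge\Big(1-\frac{\psi(\ell)}\ell\Big)\psi(\ell)\ge\psi(\ell)-4a .
\end{equation}

\textbf{Step 1: there are few narrow walks.} Let $D_j$ be the larger of $2$ and the number of $j$'s neighbours. Call a walk $j_0,\dots,j_t$ \emph{narrow} if $\prod_{s<t}D_{j_s}\le N$, and \emph{wide} otherwise. Walks of length zero are narrow.

For any threshold $N\ge1$, at most $2N-1$ narrow walks start at a given $j$. This follows by induction on $\lfloor\log_2N\rfloor$. If $D_j>N$, there is only one. Otherwise, conditioning on the first step, there are at most $1+D_j(2N/D_j-1)\le2N-1$.

\textbf{Step 2: wide walks have little weight.} The entry $L_{jk}$ is the sum, over walks from $j$ to $k$, of the product of the link weights. Let $L^{\mathrm{wide}}_{jk}$ be the part that comes from wide walks.

The matrix $G/\alpha$ has row and column sums at most one. So it is bounded entrywise by a doubly stochastic matrix $P$.\footnote{If the vectors of row and column deficits are non-zero, add their outer product divided by their common sum.} Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$ and $X_0$ uniform on $A$. It is stationary. Let $\tau$ be the first $t$ with $\prod_{s<t}D_{X_s}>N$. Then
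\[
\frac1n\one^\top L^{\mathrm{wide}}\one\le\sum_{t\ge0}\alpha^t\Pr(\tau\le t)=\frac{\E\alpha^\tau}{1-\alpha}.
\]
Define
\[
\Gamma=\max\Big\{d,\ \sup_{t\ge1}\Big(\prod_{s<t}D_{X_s}\Big)^{1/t}\Big\}.
\]
Then $\Gamma^\tau>N$. Using \eqref{eq:psi} with $v=\log\Gamma$, and then \eqref{eq:shift},
\[
\alpha^\tau\le\exp\Big(-\frac{a\log N}{\log\Gamma}\Big)\le\frac\Gamma d\,e^{-\psi(\log N)}\le\frac\Gamma d\,\alpha^{-4}\,\Psi .
\]
It remains to bound $\E\Gamma$. Wiener's dominated ergodic theorem \citep[Section 1.6]{krengel} states that any stationary non-negative sequence $(\xi_s)$ satisfies
\[
\E\Big[\Big(\sup_{t\ge1}\frac1t\sum_{s<t}\xi_s\Big)^2\Big]\le4\,\E\xi_0^2 .
\]
Take $\xi_s=\sqrt{D_{X_s}}$. By the AM--GM inequality, $(\prod_{s<t}D_{X_s})^{1/t}\le(t^{-1}\sum_{s<t}\xi_s)^2$. Since $\E D_{X_0}\le d+2$, we get $\E\Gamma\le d+4(d+2)\le8d$. Hence
\begin{equation}\label{eq:wide}
\frac1n\one^\top L^{\mathrm{wide}}\one\le\frac{8\Psi}{\alpha^4(1-\alpha)} .
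\end{equation}

\textbf{Step 3: counting followers.} Suppose $j$ follows. By Lemma~\ref{lem:test}(b), either some narrow walk from $j$ ends at a winner, or $[L^{\mathrm{wide}}\one_W]_j\ge cp$. Each agent wins with probability $p$. So the first event has probability at most $2Np=2\Psi$. By Markov's inequality, the second has probability at most $[L^{\mathrm{wide}}\one]_j/c$. Averaging over $j$ and using \eqref{eq:wide} gives
\[
\E\varphi\le\Big(2+\frac8{c\,\alpha^4(1-\alpha)}\Big)\Psi .
\]

\textbf{Part (ii).} Let $K_0=2\Lambda^3$, $t=\lceil\ell/v_*\rceil$, $D_0=\alpha(K_0p)^{-1/t}$ and $D=\lfloor D_0\rfloor$. Then $D\le e^{\ell/t}\le e^{v_*}$. Also $t\le\sqrt{\ell/a}+1$ and $D_0\ge(\alpha/K_0)e^{\ell/t}$. So there is $p_0\in(0,1)$, independent of $d$, such that $D_0\ge4t$ whenever $p\le p_0$. For such $p$,
\begin{equation}\label{eq:ball}
(D-1)^t\ge D_0^t\Big(1-\frac{2t}{D_0}\Big)\ge\frac{\alpha^t}{2K_0p}.
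\end{equation}

There is a finite $D$-regular graph with no cycle of length $2t$ or less \citep{ES}. Let $\omega=de^{-v_*}/3\le1/3$. For large $n$, place disjoint copies of this graph on between $\omega n/2$ and $\omega n$ members, whom we call the elite. Choose $\delta\in(0,1)$ with $(1-\delta)^t>1/2$. Give each elite link weight $(1-\delta)\alpha/D$. Then add weight $\delta\alpha/2$ to each link of an undirected path through all $n$ members. The network is connected and satisfies Assumption~\ref{ass}(i). Its average degree is at most $\omega D+2\le d/3+2\le d$.

From an elite member $j$, the paths of length $t$ in her copy have distinct endpoints, and there are at least $(D-1)^t$ of them. Each endpoint $k$ has
\[
L_{jk}\ge(1-\delta)^t(\alpha/D)^t>K_0p/2=\Lambda^3p .
\]
With incomes and prizes as in Lemma~\ref{lem:test}(d), $j$ follows if any endpoint wins. A given set of $m$ agents contains no winner with probability at most $(1-p)^m$. So by \eqref{eq:ball}, $j$ follows with probability at least $1-e^{-\alpha^t/(2K_0)}\ge\alpha^t/(4K_0)$. Therefore
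\[
\E\varphi\ge\frac{\omega\alpha^t}{8K_0}\ge\frac\alpha{24K_0}\,d\,e^{-v_*-a\ell/v_*}=\frac\alpha{24K_0}\,\Psi. \tag*{\qed}
\]

\paragraph{Remark \ref{rem:facts}.} The first claim follows from Propositions~\ref{prop:max}(i) and~\ref{prop:avg}(i). For lotteries, note that $\psi(\ell)\ge a\ell/v_*=\min\{a\ell/\log d,\sqrt{a\ell}\}\to\infty$. The second claim follows from $M\ge\mu^2G$ and Lemma~\ref{lem:test}(c). \hfill\qed

\paragraph{Remark \ref{rem:needed}.} The proof of Proposition~\ref{prop:sign} did not use the bound on column sums, so that result applies in both cases.

\textbf{(i)} Let the tree have depth $R$. At depth $s$, $\Delta_j$ is $\rho^s$ times its value at the root. Also $\sum_{s\le R}(\rho d)^s\le n\rho^R/(1-\frac1{\rho d})$. So $\Delta_j/\bar\Delta\ge1-\frac1{\rho d}$ for all $j$, while $C_j/\mathcal C_A\le1/(1-\rho)$. Now apply Proposition~\ref{prop:sign}(i).

\textbf{(ii)} For a leaf, $\Delta_j$ is $\rho/s$ times its value at her centre. So $\Delta_j/\bar\Delta\ge\rho/(1+\rho)$. Her centrality is $(1+\rho/s)/(1+\rho)$ times that of her centre, so $C_j\le\mathcal C_A$. Hence the leaves follow, by Proposition~\ref{prop:sign}(i). The centres then follow by Proposition~\ref{prop:sign}(ii). \hfill\qed

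\paragraph{Proposition \ref{prop:all}.} By \eqref{eq:delta}, $\partial C/\partial w_k$ is a positive multiple of column $k$ of $M$. Let $\Sigma=\one^\top M\one\ge\mu n$. Differentiating $x_j=\Phi(\mathcal C_A/\mathcal C_B)\,C_j$ shows that $\partial x_j/\partial w_k\ge0$ if and only if
\begin{equation}\label{eq:pair}
\frac{M_{jk}}\Sigma\ \ge\ \kappa^*\cdot\frac{[M\one]_j}\Sigma\cdot\frac{[\one^\top M]_k}\Sigma .
\end{equation}
Each of the two fractions on the right sums to one over its index, and is at most $\Lambda/n$.

\textbf{Part (i).} View $M=\sum_sH^s\diag(h)$ as a sum over walks. Since $\one^\top H\le\alpha\one^\top$, the walks of more than $t$ steps have total weight
\begin{equation}\label{eq:long}
\one^\top H^{t+1}M\one\le\alpha^{t+1}\Sigma .
\end{equation}
If $t=0$, summing \eqref{eq:pair} over $j\ne k$ gives $\alpha\ge\kappa_0(1-\Lambda^2/n)$. This fails for large $n$. So $t\ge1$.

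Let $E$ be the number of links. Choose $\delta>0$ with $c_0:=\kappa_0(1-\Lambda^2(2\delta)^t)-\alpha^{t+1}>0$. Put $D=\delta n^{1/t}$, and take $n$ large enough that $D\ge1$. Call an agent a hub if she has more than $D$ neighbours. There are at most $E/D$ hubs.

Call $(j,k)$ \emph{close} if some walk from $j$ to $k$ has at most $t$ steps and meets no hub before its last vertex. At most $n(1+D)^t\le(2\delta)^tn^2$ pairs are close. Summing \eqref{eq:pair} over all other pairs gives
\[
\frac1\Sigma\sum_{(j,k)\text{ not close}}M_{jk}\ge\alpha^{t+1}+c_0 .
\]
Every walk counted on the left either has more than $t$ steps, or meets a hub before its last vertex. By Assumption~\ref{ass}(i), the $s$-step walks that have a given agent in a given position have total weight at most $\alpha^s$. So walks of the second kind have total weight at most $(E/D)\sum_ss\alpha^s\le E/(D(1-\alpha)^2)$. Combining this with \eqref{eq:long},
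\[
E\ge c_0(1-\alpha)^2D\,\Sigma\ge c_0(1-\alpha)^2\delta\mu\;n^{1+1/t}.
\]

\textbf{Part (ii).} Since $\kappa_0<\alpha^t$, we can choose a common income and an integer $J$ such that $\rho=h\alpha$ satisfies $\rho^t(1-t^2/J)>\kappa_0$. Let $q>J$ be prime, and identify $A$ with the vector space $\mathbb F_q^t$. So $n=q^t$. Take the $J$ directions $(1,i,\dots,i^{t-1})$, for $i=1,\dots,J$. Any $t$ of them are linearly independent, by the Vandermonde determinant.

Consider the random walk that picks $i$ uniformly and adds a uniformly random multiple of direction $i$. Its transition matrix $P_0$ is symmetric, with diagonal entries $1/q$. If $t$ steps use distinct values of $i$, the endpoint is uniform on $A$. This happens with probability at least $1-t^2/J$. So every entry of $P_0^t$ is at least $(1-t^2/J)/n$, and the same then holds for $P_0^s$ for all $s\ge t$.

Let $P=(qP_0-I)/(q-1)$ and $G=\alpha P$. This network is undirected, has zero diagonal and satisfies Assumption~\ref{ass}(i). It has at most $Jqn=Jn^{1+1/t}$ links. Put $\rho_0=\rho q/(q-1+\rho)$, which lies in $(\rho,1)$. Then $I-\rho P$ is a multiple of $I-\rho_0P_0$. Comparing row sums gives
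\[
(1-\rho)(I-\rho P)^{-1}=(1-\rho_0)\sum_{s\ge0}\rho_0^sP_0^s .
\]
Every entry of this matrix is at least $\rho_0^t(1-t^2/J)/n>\kappa_0/n$. Finally, $M=h(I-\rho P)^{-1}$ has all row and column sums equal to $h/(1-\rho)$. So \eqref{eq:pair} reads $(1-\rho)[(I-\rho P)^{-1}]_{jk}\ge\kappa^*/n$, which holds for all $j,k$ whenever $\kappa^*\le\kappa_0$. \hfill\qed

\end{document}
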